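# A self-adaptive alternating direction method with a polynomial iteration bound for monotone constrained linear variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive penalty rules often speed up the alternating direction method, but their usual theory requires summable changes and does not improve on a fixed penalty. We show that a non-summable rule changes the complexity of the method. We consider monotone linear variational inequalities with linear equations and a symmetric cone constraint of rank $r$, and apply the method to their homogeneous embedding. The penalty matrix follows the ratio of two weighted sums of past predictors. If a strictly feasible primal-dual point exists, a weighted average of the predictors is an $\varepsilon$-solution after $\lceil 25(r+1)\ln(\Gamma/\varepsilon)\rceil$ iterations, where $\Gamma$ measures that point. Thus the linear rate depends on $r$ alone. After a shift of the data by $\varepsilon$, a bound of the same form holds whenever a Karush–Kuhn–Tucker point exists. No barrier subproblems or restarts are used. For $r\ge n$ linear inequalities in $n$ variables, the total cost is $O(r^2n\ln(\Gamma/\varepsilon))$ operations on real numbers. With uniformly bounded parameters, the same iteration can need of order $1/\varepsilon$ steps.

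**Keywords.** Linear variational inequalities, Alternating direction method, Self-adaptive penalty, Polynomial complexity

**AMS Subject Classification:** 90C33, 90C25, 65K15

## 1 Introduction

Let $H$ be a positive semi-definite $n\times n$ matrix, not necessarily symmetric, and let $c\in R^n$. We study the problem of finding $x^*\in S$ such that

$$(\mathrm{LVI}(H,c,S))\qquad (x-x^*)^\top(Hx^*+c)\ge 0,\quad \forall x\in S, \tag{1}$$

where

$$S=\{x\in R^n \mid Ax=b,\ Gx-h\in K_0\}.$$

Here $A\in R^{m\times n}$, $G$ is a linear map, and $K_0$ is a symmetric cone of rank $r\ge1$. A linear inequality contributes 1 to the rank, a ball of any dimension contributes 2, and a linear matrix inequality contributes its order. Hence (1) contains the problems over orthants, boxes and balls treated by Liu [1], as well as linear, convex quadratic and semidefinite programming.

Write $e$ for the identity element of the cone, which is the vector of ones for an orthant, and $G^*$ for the adjoint of $G$. With multipliers $y$ and $p$, a Karush–Kuhn–Tucker (KKT) point of (1) satisfies

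$$Hx+c=A^\top y+G^*p,\qquad Ax=b,\qquad q=Gx-h, \tag{2}$$

together with $q,p\in K_0$ and $\langle q,p\rangle=0$. We call $(x,y,p)$ an *$\varepsilon$-solution* if (2) holds and

$$q+\varepsilon e\in K_0,\qquad p+\varepsilon e\in K_0,\qquad \langle q,p\rangle\le\varepsilon. \tag{3}$$

Such an $x$ is feasible up to $\varepsilon$. Moreover, for every $x'\in S$, with $q'=Gx'-h$,

$$(x-x')^\top(Hx+c)=\langle q-q',p\rangle\le\varepsilon(1+\langle e,q'\rangle). \tag{4}$$

The alternating direction method with penalty matrix $B_k^{-1}$ treats (2) as follows. Given $(q^k,p^k)$, it predicts a solution $(\tilde x,\tilde y,\tilde q,\tilde p)$ of (2) with $\tilde q+B_k\tilde p=q^k+B_kp^k$. It then corrects by

$$q^{k+1}=\Pi_k[\tilde q-B_kp^k],\qquad p^{k+1}=p^k-B_k^{-1}(\tilde q-q^{k+1}), \tag{5}$$

where $\Pi_k$ is the projection onto $K_0$ in the norm defined by $B_k^{-1}$.

The speed of this method depends strongly on the penalty. He, Yang and Wang [2] and Wang and Liao [3] therefore multiply or divide it by factors $1+\gamma_k$ with $\sum\gamma_k<\infty$. Liu [1] carries this rule over to an explicit prediction-correction method, proves convergence, and reports large savings in experiments. Variable penalty matrices appear in [4], and a rule based on the ratio of primal and dual norms appears in [5]. These analyses show that limited adaptation preserves convergence. They do not show that it improves the worst case.

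The known rates for such methods are either sublinear [6,7], or linear with a factor governed by an error bound constant [8,9]. That constant can be exponentially large in the length of the data. Running the alternating direction method inside a barrier method gives a bound polynomial in $1/\varepsilon$ [10]. Rescaling by a point of the central path can greatly help a first-order method [11], but that point must be computed first. The projection and rescaling algorithms of Chubanov [12] and of Peña and Soheili [13] do have polynomial bounds. They concern conic feasibility, and they run a separate inner procedure between two rescalings.

Our aim is to show that adaptation of the penalty is enough to give the alternating direction method a polynomial iteration bound. We use the method in the homogeneous form employed by the solver SCS [15,16], which rests on the embedding of [14]. We accumulate weighted sums $U_k$ and $V_k$ of the primal and dual predictors. For linear inequalities, the rule is to keep the $i$th parameter within one percent of $(U_k)_i/(V_k)_i$. Under the rank conditions of Assumption A below, we prove the following.

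* If (2) has a solution with $q$ and $p$ in the interior of $K_0$, the error of a weighted average of the predictors is $O(\exp(-k/(25(r+1))))$. The data affect only the constant in front (Theorem 2.2).
* After a shift of the data by $\varepsilon$, the existence of a KKT point suffices for an iteration bound of the same form (Corollary 2.1).
* Under strict feasibility, the iteration bound extends to continuous monotone mappings, with nonlinear subproblems and a weaker form of (4) (Theorem 2.3).
* For polyhedral $S$, one initial matrix inversion suffices. After it, the method needs only projections onto an orthant, matrix-vector products, rank-one updates and scalar computations (Theorem 3.1).

To our knowledge, this is the first bound for an alternating direction method on this class of problems that is polynomial in $r$ and $\ln(1/\varepsilon)$, with the data entering only through a logarithm. Interior point methods need fewer iterations, of order $\sqrt r\,\ln(1/\varepsilon)$; see [17,19]. We borrow from that literature the scaling of Nesterov and Todd [17] and the partial updating of Karmarkar [18]. Measuring progress by a determinant is familiar from [12,13,18]. The new point is that ordinary alternating direction steps, with no centering, force such a determinant to grow geometrically.

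Section 2 states the method and proves the iteration bounds. Section 3 treats the arithmetic cost and gives examples, and Section 4 concludes.

## 2 Algorithm and Convergence

We begin with some facts about a symmetric cone $K$ of rank $\nu$, that is, the cone of squares of a Euclidean Jordan algebra. We use the trace inner product, so that $\operatorname{tr}a=\langle e,a\rangle$ and $\langle e,e\rangle=\nu$. We write $a\preceq b$ if $b-a\in K$, and $Q(w)$ for the quadratic representation of $w$.

A reader interested only in polyhedra may take $K=R^\nu_+$. Then powers are componentwise, $\operatorname{tr}$ is the sum, $\det$ is the product, and $Q(w)=\operatorname{diag}(w_i^2)$. For semidefinite matrices, $Q(w)a=waw$. Facts (J1)–(J3) can be found in [20], and (J4) in [17,21].

**(J1)** $K$ is self-dual. Every $a$ has a spectral decomposition $a=\sum\lambda_ie_i$, where the $e_i\in K$ are orthonormal and sum to $e$. Trace, determinant and powers are defined through the $\lambda_i$. The orthogonal projection onto $K$ is $P_K[a]=\sum\max\{\lambda_i,0\}e_i$.

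**(J2)** Let $w=\sum\lambda_ie_i\in\operatorname{int}K$. Then $Q(w)$ is self-adjoint and maps $K$ onto $K$. Its spectrum lies in $[\min\lambda_i^2,\max\lambda_i^2]$, and $Q(w)e_i=\lambda_i^2e_i$. Also $Q(w)^t=Q(w^t)$, and for $a\in\operatorname{int}K$,

$$Q(Q(w)a)=Q(w)Q(a)Q(w),\quad (Q(w)a)^{-1}=Q(w)^{-1}a^{-1},\quad \det(Q(w)a)=(\det w)^2\det a.$$

**(J3)** Inversion reverses the order $\preceq$ on $\operatorname{int}K$.

**(J4)** For $U,V\in\operatorname{int}K$ there is a unique $w\in\operatorname{int}K$ with $Q(w)V=U$.

**Lemma 2.1.** Let $U\in\operatorname{int}K$ and $a,b\in K$. Put $\xi=\langle U^{-1},a\rangle$ and $\beta=\langle U^{-1},b\rangle$, and suppose $\beta<1$. Then

$$(1-\beta)U\preceq U+a-b\preceq(1+\xi)U,\qquad \det(U+a-b)\ge(1+\xi)(1-\beta)\det U.$$

*Proof.* The map $Q(U^{-1/2})$ sends $U$ to $e$, and sends $a$ and $b$ to elements of $K$ with traces $\xi$ and $\beta$. Their eigenvalues are at most $\xi$ and $\beta$, which gives the order relations.

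Since $\prod(1+\lambda_i)\ge1+\sum\lambda_i$ for $\lambda_i\ge0$, we also get $\det(U+a)\ge(1+\xi)\det U$. By (J3), $\langle(U+a)^{-1},b\rangle\le\beta$. Now scale $U+a$ to $e$ and use $\prod(1-\lambda_i)\ge1-\sum\lambda_i$ for $\lambda_i\in[0,1]$. This gives $\det(U+a-b)\ge(1-\beta)\det(U+a)$. Q.E.D.

**Lemma 2.2.** Let $R=Q(w)$ and $R'=Q(w')$, where $w,w'\in\operatorname{int}K$. Suppose that $\Theta^{-1}RV\preceq R'V\preceq\Theta RV$ for some $V\in\operatorname{int}K$ and $\Theta\ge1$. Then $\Theta^{-1}R\le R'\le\Theta R$ as quadratic forms.

*Proof.* By (J2), $R^{-1/2}R'R^{-1/2}=Q(a)$, where $a=R^{-1/2}w'=\sum\lambda_ie_i$ lies in $\operatorname{int}K$. With $\hat V=R^{1/2}V$, the hypothesis reads $\Theta^{-1}\hat V\preceq Q(a)\hat V\preceq\Theta\hat V$. Take the inner product with $e_i$ and divide by $\langle e_i,\hat V\rangle>0$. This gives $\Theta^{-1}\le\lambda_i^2\le\Theta$, so the spectrum of $Q(a)$ lies in $[\Theta^{-1},\Theta]$. Q.E.D.

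We next recall the homogeneous embedding [14,16]. From now on,

$$K=K_0\times R_+,\qquad \nu=r+1,$$

and $e$ denotes the identity of $K$ or of $K_0$, according to context. Consider vectors $\omega=(x,y,p,\tau,\kappa)$ satisfying

$$Hx+\tau c=A^\top y+G^*p,\qquad Ax=\tau b. \tag{6}$$

Define the linear maps

$$q(\omega)=Gx-\tau h,\qquad u(\omega)=(q(\omega),\tau),\qquad v(\omega)=(p,\kappa),$$

$$\theta(\omega)=b^\top y+\langle h,p\rangle-c^\top x-\kappa.$$

Multiplying the first equation of (6) by $x^\top$, we find

$$\langle u(\omega),v(\omega)\rangle=x^\top Hx-\tau\theta(\omega). \tag{7}$$

Let $\Omega$ be the set of solutions of (6) with $\tau\ge0$, $\theta(\omega)\ge0$ and $\langle u(\omega),v(\omega)\rangle=0$. The next lemma expresses the known monotonicity of the embedding.

**Lemma 2.3.** For all $\omega,\omega'\in\Omega$,

$$\langle u(\omega),v(\omega')\rangle+\langle u(\omega'),v(\omega)\rangle\le0. \tag{8}$$

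*Proof.* Write $\theta=\theta(\omega)$ and $\theta'=\theta(\omega')$. By polarization of (7), the left side equals $x^\top(H+H^\top)x'-\tau\theta'-\tau'\theta$. We have $x^\top Hx=\tau\theta$ and $x'^\top Hx'=\tau'\theta'$. By the Cauchy–Schwarz inequality, the first term is at most $2\sqrt{\tau\theta\tau'\theta'}\le\tau\theta'+\tau'\theta$. Q.E.D.

**Assumptions:**

**A.** $A$ has full row rank and $G$ is injective.

**B.** $H$ is positive semi-definite.

**C.** System (2) has a solution $(x^\circ,y^\circ,q^\circ,p^\circ)$ with $q^\circ\succeq\delta e$ and $p^\circ\succeq\delta e$ for some $\delta\in(0,1]$.

The map $G$ is injective whenever the constraints include membership of $x$ in an orthant, a box or a ball. Assumption C will be weakened in Corollary 2.1. We put

$$\Gamma=\frac{2+\langle q^\circ,p^\circ\rangle+\operatorname{tr}(q^\circ+p^\circ)}{\delta}. \tag{9}$$

The algorithm uses neither this point nor $\Gamma$.

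**Algorithm 2.1 (Self-adaptive alternating direction method).**

**Step 0.** Choose $\varepsilon\in(0,1]$. Set $\gamma=0.1$, $\sigma=1.01$, $u^0=e$, $v^0=0$, $\bar\omega^0=0$, $U_0=V_0=e$, $R_0=I$ and $k=0$.

**Step 1.** Let $\bar\tau_k$ be the $\tau$-component of $\bar\omega^k$. If $\bar\tau_k\ge1/\varepsilon$, stop and return the $(x,y,p)$-part of $\bar\omega^k/\bar\tau_k$.

**Step 2 (prediction).** As in Lemma 2.4 below, compute $\tilde\omega^k\in\Omega$ such that $\tilde u^k=u(\tilde\omega^k)$ and $\tilde v^k=v(\tilde\omega^k)$ satisfy

$$\tilde u^k+R_k\tilde v^k=u^k+R_kv^k. \tag{10}$$

**Step 3 (correction).** Set

$$u^{k+1}=R_k^{1/2}P_K\big[R_k^{-1/2}(\tilde u^k-R_kv^k)\big],\qquad v^{k+1}=v^k-R_k^{-1}(\tilde u^k-u^{k+1}). \tag{11}$$

If $u^{k+1}=v^{k+1}=0$, stop and return the $(x,y,p)$-part of $\tilde\omega^k/\tilde\tau_k$, where $\tilde\tau_k$ is the $\tau$-component of $\tilde\omega^k$.

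**Step 4 (adjust $R_k$).** Set

$$\alpha_k=\frac{\gamma}{\langle U_k^{-1},u^{k+1}\rangle+\langle V_k^{-1},v^{k+1}\rangle}, \tag{12}$$

$$\bar\omega^{k+1}=\bar\omega^k+\alpha_k\tilde\omega^k,\qquad U_{k+1}=U_k+\alpha_k\tilde u^k,\qquad V_{k+1}=V_k+\alpha_k\tilde v^k.$$

Choose any $R_{k+1}=Q(w)$, with $w\in\operatorname{int}K$, such that

$$\sigma^{-1}U_{k+1}\preceq R_{k+1}V_{k+1}\preceq\sigma U_{k+1}. \tag{13}$$

Increase $k$ by one and return to Step 1.

**Remark 2.1.** Lemma 2.5 shows that $U_{k+1},V_{k+1}\in\operatorname{int}K$, so (13) can be met by (J4). If $K=R^\nu_+$, then $R_k$ is diagonal and $u^{k+1}=\max\{\tilde u^k-R_kv^k,0\}$. In this case we use the rule

$$(R_{k+1})_{ii}=\begin{cases}(R_k)_{ii}, & \text{if } \sigma^{-1}\le (R_k)_{ii}(V_{k+1})_i/(U_{k+1})_i\le\sigma,\\ (U_{k+1})_i/(V_{k+1})_i, & \text{otherwise.}\end{cases} \tag{14}$$

**Remark 2.2.** Since $K$ is a product, $R_k=\operatorname{diag}(B_k,\rho_k)$ with a scalar $\rho_k>0$. When $\tilde\tau_k>0$, the $K_0$-components of Steps 2 and 3, divided by $\tilde\tau_k$, form exactly the classical step (5). With $R_k=I$, these two steps are the iteration of [16], except that we put no proximal term on the free variables $x,y$. The sums $U_k,V_k$ affect the iterates only through $R_k$.

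As in [16], the prediction reduces to one linear system with two right-hand sides and one scalar quadratic equation.

**Lemma 2.4.** Write $u^k+R_kv^k=(f,\varphi)$. For real $\tau$, define $\omega(\tau)$ by

$$\begin{pmatrix}H+G^*B_k^{-1}G&-A^\top\\A&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}G^*B_k^{-1}(f+\tau h)-\tau c\\ \tau b\end{pmatrix}, \tag{15}$$

$$p=B_k^{-1}(f+\tau h-Gx),\qquad \kappa=(\varphi-\tau)/\rho_k.$$

Then $\chi(\tau)=\langle u(\omega(\tau)),v(\omega(\tau))\rangle$ is a strictly concave quadratic whose largest root $\tilde\tau$ is real and nonnegative. The point $\omega(\tilde\tau)$ lies in $\Omega$ and satisfies (10).

*Proof.* The matrix in (15) is nonsingular by Assumptions A and B. For each $\tau$, the point $\omega(\tau)$ satisfies (6) and (10), and it is affine in $\tau$.

The derivatives with respect to $\tau$ satisfy $\dot u+R_k\dot v=0$, and $\dot\kappa\neq0$. So the leading coefficient of $\chi$ is $-\langle\dot v,R_k\dot v\rangle<0$. By (7), $\chi(0)\ge0$, and hence the largest root is real and nonnegative.

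For $\tau>\tilde\tau$ we have $\chi(\tau)<0$, so (7) gives $\theta(\omega(\tau))>0$. By continuity, $\theta(\omega(\tilde\tau))\ge0$. Q.E.D.

We turn to the analysis. Let $z=R_k^{-1/2}(\tilde u^k-R_kv^k)$. Then (11) says that $R_k^{-1/2}u^{k+1}=P_K[z]$ and $R_k^{1/2}v^{k+1}=P_K[-z]$. Therefore $u^k,v^k\in K$ and $\langle u^k,v^k\rangle=0$ for all $k$. From (10) and (11) we also obtain

$$\tilde u^k=u^{k+1}+R_kv^k-R_kv^{k+1},\qquad \tilde v^k=v^{k+1}+R_k^{-1}u^k-R_k^{-1}u^{k+1}. \tag{16}$$

The terms with a minus sign involve only the new iterate. This is the reason for the choice (12).

Define

$$\ell_k(u,v)=\langle U_k^{-1},u\rangle+\langle V_k^{-1},v\rangle,\qquad L_k=\ell_k(u^k,v^k),$$

$$N_k^2=\langle u^k,R_k^{-1}u^k\rangle+\langle v^k,R_kv^k\rangle,\qquad D_k=\det U_k\,\det V_k,$$

$$t_k=\alpha_kL_k,\qquad g_k=1+\gamma+t_k/\sigma,\qquad d=1-\sigma\gamma=0.899.$$

While the algorithm runs, $(u^k,v^k)\neq0$, so $L_k$, $N_k$ and $t_k$ are positive. Up to the end of Theorem 2.1, we use nothing about the predictors except (10) and

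$$\langle\tilde u^k,\tilde v^k\rangle\ge-N_k^2/100. \tag{17}$$

In Algorithm 2.1 the left side of (17) is zero. The tolerance is needed only for Theorem 2.3.

**Lemma 2.5.** Whenever Step 4 is executed,

$$dU_k\preceq U_{k+1}\preceq\sigma^2g_kU_k,\qquad dV_k\preceq V_{k+1}\preceq\sigma^2g_kV_k, \tag{18}$$

$$D_{k+1}\ge d\,g_kD_k. \tag{19}$$

In particular, all $U_k$ and $V_k$ lie in $\operatorname{int}K$.

*Proof.* By induction, $U_k,V_k\in\operatorname{int}K$ and (13) holds at index $k$. Inverting (13) by (J2) and (J3), and then applying $R_k$, gives

$$\sigma^{-1}U_k^{-1}\preceq R_k^{-1}V_k^{-1}\preceq\sigma U_k^{-1},\qquad \sigma^{-1}V_k^{-1}\preceq R_kU_k^{-1}\preceq\sigma V_k^{-1}. \tag{20}$$

By (16), $U_{k+1}=U_k+a_1-b_1$ and $V_{k+1}=V_k+a_2-b_2$, where

$$a_1=\alpha_k(u^{k+1}+R_kv^k),\qquad b_1=\alpha_kR_kv^{k+1},$$

$$a_2=\alpha_k(v^{k+1}+R_k^{-1}u^k),\qquad b_2=\alpha_kR_k^{-1}u^{k+1}.$$

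All four vectors lie in $K$. Let $\xi_1,\beta_1$ and $\xi_2,\beta_2$ be the corresponding numbers in Lemma 2.1. By (12) and (20),

$$\gamma+t_k/\sigma\le\xi_1+\xi_2\le\gamma+\sigma t_k,\qquad \beta_1+\beta_2\le\sigma\gamma.$$

Since $1+\gamma+\sigma t_k\le\sigma^2g_k$, Lemma 2.1 gives (18). It also gives

$$D_{k+1}/D_k\ge(1+\xi_1+\xi_2)(1-\beta_1-\beta_2)\ge g_kd.$$

Q.E.D.

Inequality (19) guarantees nothing when $t_k$ is small. That happens when the new iterate is much larger than the old one, as measured by $\ell_k$. The next lemma limits such growth.

**Lemma 2.6.** Whenever Step 4 is executed,

$$L_{k+1}\ge\frac{\gamma}{\sigma^2t_kg_k}L_k,\qquad N_{k+1}\le\sigma^3(g_k/d)^{1/2}N_k. \tag{21}$$

Moreover, for every index $k$ reached in Step 1,

$$L_k\le\sigma^{3/2}\sqrt\nu\,d^{-k}N_k. \tag{22}$$

*Proof.* By (18) and (J3), $L_{k+1}\ge\ell_k(u^{k+1},v^{k+1})/(\sigma^2g_k)$. Also $\ell_k(u^{k+1},v^{k+1})=\gamma/\alpha_k=\gamma L_k/t_k$. This proves the first inequality of (21).

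For the second, put

$$z_0=R_k^{-1/2}(u^k-R_kv^k),\qquad z_1=R_k^{-1/2}(\tilde u^k-R_k\tilde v^k).$$

Because $\langle u^k,v^k\rangle=0$, both $z_0$ and $R_k^{-1/2}(u^k+R_kv^k)$ have norm $N_k$. By (10), we get $\|z_1\|^2=N_k^2-4\langle\tilde u^k,\tilde v^k\rangle$ and $z=(z_0+z_1)/2$. Hence, by (17),

$$\langle u^{k+1},R_k^{-1}u^{k+1}\rangle+\langle v^{k+1},R_kv^{k+1}\rangle=\|z\|^2\le N_k^2-2\langle\tilde u^k,\tilde v^k\rangle\le\sigma^2N_k^2.$$

It remains to pass from $R_k$ to $R_{k+1}$. Let $\Theta=\sigma^4g_k/d$. From (13) and (18),

$$R_{k+1}V_{k+1}\preceq\sigma U_{k+1}\preceq\sigma^3g_kU_k\preceq\sigma^4g_kR_kV_k\preceq\Theta R_kV_{k+1},$$

$$R_{k+1}V_{k+1}\succeq\sigma^{-1}U_{k+1}\succeq\sigma^{-1}dU_k\succeq\sigma^{-2}dR_kV_k\succeq\Theta^{-1}R_kV_{k+1}.$$

Lemma 2.2 now gives $R_{k+1}\le\Theta R_k$ and $R_{k+1}^{-1}\le\Theta R_k^{-1}$. Thus $N_{k+1}^2\le\Theta\sigma^2N_k^2$, as claimed.

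Finally, (20) and the Cauchy–Schwarz inequality give

$$L_k\le\sigma\langle U_k^{-1},u^k+R_kv^k\rangle\le\sigma\langle U_k^{-1},R_kU_k^{-1}\rangle^{1/2}N_k\le\sigma^{3/2}\langle U_k^{-1},V_k^{-1}\rangle^{1/2}N_k.$$

By (18), $U_k^{-1}\preceq d^{-k}e$ and $V_k^{-1}\preceq d^{-k}e$. This proves (22). Q.E.D.

The two lemmas combine into the central estimate, which involves no property of the data.

**Theorem 2.1.** If the predictors satisfy (10) and (17), then $D_k\ge\exp(k/25)$ for every index $k$ reached in Step 1.

*Proof.* We have $D_0=1$, $L_0=\nu$ and $N_0=\sqrt\nu$. Let $k\ge1$. Lemma 2.6 gives

$$\nu\prod_{j<k}\frac{\gamma}{\sigma^2t_jg_j}\le L_k\le\sigma^{3/2}\nu\prod_{j<k}\frac{\sigma^3g_j^{1/2}}{d^{3/2}}.$$

Rearranging, and using $\sigma^{3/2}\le\sigma^{2k}$, we obtain

$$\prod_{j<k}\frac{t_j}{\sigma}\,g_j^{3/2}\ge\left(\gamma d^{3/2}\sigma^{-8}\right)^k\ge0.078^k.$$

Let $\bar g$ and $\bar t$ be the geometric means of $g_j$ and of $t_j/\sigma$ over $j<k$. The geometric mean is superadditive and $g_j=1.1+t_j/\sigma$, so $\bar g\ge1.1+\bar t$. Therefore

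$$(\bar g-1.1)\,\bar g^{3/2}\ge0.078.$$

The left side is increasing for $\bar g\ge1.1$, and at $\bar g=1.16$ it is less than $0.075$. Hence $\bar g\ge1.16$. By (19),

$$D_k\ge(d\bar g)^k\ge1.042^k\ge\exp(k/25).$$

Q.E.D.

We can now prove the main result.

**Theorem 2.2.** Let Assumptions A, B and C hold. For every index $k$ reached in Step 1,

$$1+\bar\tau_k\ \ge\ \frac{\nu}{\Gamma}D_k^{1/\nu}\ \ge\ \frac{\nu}{\Gamma}\exp\left(\frac{k}{25\nu}\right). \tag{23}$$

If $\bar\tau_k>0$, the $(x,y,p)$-part of $\bar\omega^k/\bar\tau_k$ is a $(1/\bar\tau_k)$-solution. Consequently, Algorithm 2.1 returns an $\varepsilon$-solution after at most

$$\lceil25(r+1)\ln(\Gamma/\varepsilon)\rceil$$

iterations.

*Proof.* Write $u(\bar\omega^k)=U_k-e=(\bar q,\bar\tau)$ and $v(\bar\omega^k)=V_k-e=(\bar p,\bar\kappa)$. Then $\bar\tau\ge0$. By Lemma 2.5, $\bar q+e\in K_0$, $\bar p+e\in K_0$ and $\bar\kappa>-1$. Summing (8) over all pairs of predictors, with weights $\alpha_i\alpha_j$, gives

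$$\langle U_k-e,V_k-e\rangle\le0. \tag{24}$$

In particular, $\langle\bar q,\bar p\rangle\le-\bar\tau\bar\kappa\le\bar\tau$. Since $\bar\omega^k$ satisfies (6), division by $\bar\tau>0$ yields (2) and (3), with $1/\bar\tau$ in place of $\varepsilon$.

Next we bound $\operatorname{tr}(U_k+V_k)$ from both sides. By (24) and the arithmetic-geometric mean inequality,

$$\operatorname{tr}(U_k+V_k)\ge\langle U_k,V_k\rangle=\operatorname{tr}\big(Q(U_k^{1/2})V_k\big)\ge\nu D_k^{1/\nu}.$$

The point $(x^\circ,y^\circ,p^\circ,1,-\langle q^\circ,p^\circ\rangle)$ lies in $\Omega$, by (7). So (8) shows that each predictor, written as $\tilde u=(\tilde q,\tilde\tau)$ and $\tilde v=(\tilde p,\tilde\kappa)$, satisfies

$$\langle\tilde q,p^\circ\rangle+\langle q^\circ,\tilde p\rangle+\tilde\kappa\le\tilde\tau\langle q^\circ,p^\circ\rangle. \tag{25}$$

Summation with the weights $\alpha_j$ gives

$$\langle\bar q+e,p^\circ\rangle+\langle q^\circ,\bar p+e\rangle+(\bar\kappa+1)\le\bar\tau\langle q^\circ,p^\circ\rangle+\operatorname{tr}(q^\circ+p^\circ)+1.$$

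By Assumption C, the left side is at least $\delta\,[\operatorname{tr}(U_k+V_k)-(1+\bar\tau)]$. Hence

$$\operatorname{tr}(U_k+V_k)\le\Gamma(1+\bar\tau).$$

The two bounds and Theorem 2.1 prove (23).

If $k\ge25\nu\ln(\Gamma/\varepsilon)$, then (23) and $\nu\ge2$ give $\bar\tau_k\ge2/\varepsilon-1\ge1/\varepsilon$. So the algorithm stops in Step 1, unless it has stopped earlier.

It remains to consider a stop in Step 3. Then (16) gives $\tilde u^k=R_kv^k\in K$ and $\tilde v^k=R_k^{-1}u^k\in K$. These vectors are orthogonal and not both zero. If $\tilde\tau_k$ were zero, (25) would force both to vanish. Thus $\tilde\tau_k>0$, and the returned point is an exact KKT point. Q.E.D.

The margin $\delta$ enters the bound only through a logarithm. We can therefore create strict feasibility at little cost.

**Corollary 2.1.** Let Assumptions A and B hold, and let (1) have a KKT point $(x^*,y^*,q^*,p^*)$. Put $\zeta=\operatorname{tr}(q^*+p^*)$ and let $0<\varepsilon\le1/(3r)$. Run Algorithm 2.1 with $h-\varepsilon e$ and $c+\varepsilon G^*e$ in place of $h$ and $c$. It stops after at most

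$$\left\lceil25(r+1)\ln\frac{3+2\zeta}{\varepsilon^2}\right\rceil$$

iterations. If it returns $(x,y,p')$, then $(x,y,p'-\varepsilon e)$ is a $2\varepsilon$-solution of the original problem.

*Proof.* The shift replaces $(q,p)$ in (2) by $(q',p')=(q+\varepsilon e,p+\varepsilon e)$. The shifted problem thus satisfies Assumption C with $q^\circ=q^*+\varepsilon e$, $p^\circ=p^*+\varepsilon e$ and $\delta=\varepsilon$. Its constant is

$$\Gamma=\frac{2+\varepsilon\zeta+r\varepsilon^2+\zeta+2r\varepsilon}{\varepsilon}\le\frac{3+2\zeta}{\varepsilon},$$

and Theorem 2.2 gives the iteration bound.

The output satisfies $q',p'\succeq-\varepsilon e$, so $q,p\succeq-2\varepsilon e$. Moreover,

$$\langle q,p\rangle=\langle q',p'\rangle-\varepsilon\operatorname{tr}(q'+p')+r\varepsilon^2\le\varepsilon+3r\varepsilon^2\le2\varepsilon.$$

Q.E.D.

**Remark 2.3.** For polyhedral $S$, every solution of (1) has multipliers. Under Assumptions A and B, Corollary 2.1 then requires only that (1) be solvable. It needs no uniqueness, strict complementarity or error bound, and the algorithm needs no estimate of $\zeta$.

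Linearity was used mainly to compute the predictor. Now replace $Hx+c$, in (1), (2) and Assumption C, by a continuous monotone mapping $F:R^n\to R^n$. With $(f,\varphi)$ as in Lemma 2.4 and $\tau>0$, consider the system

$$F(x)=A^\top y+G^*p,\qquad Ax=b,\qquad q=Gx-h,\qquad q+B_kp=f/\tau. \tag{26}$$

It contains no cone constraint. We replace Step 2 by the following step.

**Step 2′.** Find $\tau>0$ and a solution of (26) such that

$$\tilde\omega^k=\big(\tau x,\ \tau y,\ \tau p,\ \tau,\ (\varphi-\tau)/\rho_k\big)$$

satisfies $-N_k^2/100\le\langle\tilde u^k,\tilde v^k\rangle\le0$.

**Theorem 2.3.** Let $F$ be continuous and monotone, and let Assumptions A and C hold. Then Step 2′ can always be carried out. The modified algorithm stops after at most $\lceil25(r+1)\ln(\Gamma/\varepsilon)\rceil$ iterations. The returned $x$ satisfies $Ax=b$, $Gx-h\succeq-\varepsilon e$ and

$$(x-x')^\top F(x')\le\varepsilon\,[1+\operatorname{tr}(Gx'-h)],\qquad\forall x'\in S.$$

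*Proof.* The mapping $F+G^*B_k^{-1}G$ is continuous and strongly monotone. Hence (26) has a unique solution for every vector in place of $f/\tau$. Any two solutions of its first three equations satisfy

$$\langle q-q',p-p'\rangle=(x-x')^\top(F(x)-F(x'))\ge0. \tag{27}$$

It follows that $(q,p)$ is a Lipschitz function of $q+B_kp$. Let $(q_\infty,p_\infty)$ be its value at zero, so that $\langle q_\infty,p_\infty\rangle\le0$.

The function

$$\chi(\tau)=\langle\tilde u^k,\tilde v^k\rangle=\tau^2\langle q,p\rangle+\tau(\varphi-\tau)/\rho_k$$

is continuous on $\tau>0$ and tends to $-\infty$ as $\tau\to\infty$. As $\tau\to0$, the vectors $\tau q$ and $\tau p$ stay bounded, and (27) gives

$$\langle q,p\rangle\ge\langle q,p_\infty\rangle+\langle q_\infty,p\rangle-\langle q_\infty,p_\infty\rangle.$$

Thus $\liminf_{\tau\to0}\chi(\tau)\ge0$. Since $N_k>0$, a suitable $\tau$ exists. The predictor satisfies (10) and (17), so Theorem 2.1 applies.

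The inequality $\chi(\tau)\le0$ means that $\tilde\kappa\le-\tau\langle q,p\rangle$. For any two points of this kind, the left side of (8) is at most $-\tau\tau'\langle q-q',p-p'\rangle$, which is nonpositive by (27). This includes the point built from Assumption C. Hence (24) and (25) remain valid. The proofs of (23), of the iteration bound and of the claim about a stop in Step 3 are unchanged. In that last case the output solves the variational inequality, and the conclusion follows from monotonicity.

Suppose that the algorithm stops in Step 1. Let $(x_j,q_j,p_j)$ and $\tau_j$ be the quantities found in Step 2′ at iteration $j$. Then $x=\sum\alpha_j\tau_jx_j/\bar\tau_k$, and the feasibility claims follow as in Theorem 2.2. For $x'\in S$ and $q'=Gx'-h$, monotonicity gives

$$\bar\tau_k(x-x')^\top F(x')\le\sum_j\alpha_j\tau_j\langle q_j-q',p_j\rangle\le-\bar\kappa-\langle q',\bar p\rangle\le1+\operatorname{tr}q'.$$

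Dividing by $\bar\tau_k\ge1/\varepsilon$ completes the proof. Q.E.D.

**Remark 2.4.** Theorem 2.3 assumes no Lipschitz or smoothness condition on $F$. It counts iterations only. It does not bound the cost of solving (26) or of the search for $\tau$.

## 3 Computational Cost and Examples

We return to the linear problem. Unlike the explicit method of [1], Algorithm 2.1 solves a linear system in each iteration. For polyhedral constraints, its matrix changes so little that one inversion is enough.

**Theorem 3.1.** Let Assumptions A, B and C hold, let $K_0=R^r_+$, and use rule (14). Before the last prediction, individual diagonal entries of $R_k$ are changed at most $640\,\nu\ln(\Gamma/\varepsilon)$ times in total. Algorithm 2.1 can be implemented with

$$O\big(r^2n\ln(\Gamma/\varepsilon)\big)$$

arithmetic operations, comparisons and square roots on real numbers.

*Proof.* Let $k$ be the index of the last prediction, so that $\bar\tau_k<1/\varepsilon$. By (23),

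$$k/25\le\ln D_k\le\nu\ln(\Gamma/\varepsilon).$$

Consider the $2\nu$ numbers $\ln(U_j)_i$ and $\ln(V_j)_i$. In the proof of Lemma 2.5, the relative decreases of the components in one iteration sum to at most $\beta_1+\beta_2\le1-d$. So the decreases of the logarithms sum to at most $\ln(1/d)<0.1065$ per iteration. Their net increase up to index $k$ is $\ln D_k$. Their total variation is therefore at most

$$\ln D_k+0.213\,k\le6.33\,\nu\ln(\Gamma/\varepsilon).$$

Under (14), the $i$th entry changes only after $\ln((U_j)_i/(V_j)_i)$ has moved by more than $\ln\sigma>0.0099$ since the previous change, or since the start. This gives the first claim.

Assumption A implies $m\le n\le r$. Forming and inverting the matrix in (15) at $k=0$ costs $O(rn^2)$ operations. A change of one entry of $B_k$ alters this matrix by rank one and leaves it nonsingular. The Sherman–Morrison formula updates the inverse in $O(n^2)$ operations. The remaining work is $O(rn)$ per iteration, and Theorem 2.2 bounds the number of iterations. Q.E.D.

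For $S=\{x\ge0\mid Ax=b\}$, the total is $O(n^3\ln(\Gamma/\varepsilon))$. This has the same order in $n$ as the classical interior point bound for monotone linear complementarity problems [19].

The following examples are analytical. We report no numerical experiments.

**Example 1.** This example shows that the parameters must be allowed to leave every fixed bound. Take $n=1$, $S=R_+$, $G=1$, $h=0$, $H=\varepsilon$ and $c=-4\varepsilon$. The solution is $x^*=4$.

Run Steps 2 and 3 from $u^0=(1,1)$ and $v^0=0$, with any parameters $B_k,\rho_k\in(0,C]$, where $C\ge1$ and $C\varepsilon\le1/64$. This covers every rule that starts from $R_0=I$ and changes the entries by factors at most $1+\gamma_k$, for a fixed summable sequence $\gamma_k$.

Suppose that $v^k=0$ and $u^k=(f,\varphi)\in[3/4,5/4]^2$. For $\tau\in[1/2,5/4]$, Lemma 2.4 gives

$$p=\frac{\varepsilon(f-4\tau)}{1+B_k\varepsilon}\in[-5\varepsilon,0),\qquad x=f-B_kp\in(f,f+5C\varepsilon].$$

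Hence $-8\varepsilon<xp<0$. The concave quadratic $\chi(\tau)=xp+\tau(\varphi-\tau)/\rho_k$ is thus positive at $\varphi-16C\varepsilon$ and negative at $\varphi$. Its largest root lies between these points. Therefore

$$u^{k+1}=\tilde u^k>0,\qquad v^{k+1}=0,\qquad \|u^{k+1}-u^k\|_\infty\le16C\varepsilon.$$

By induction, the first $\lfloor1/(64C\varepsilon)\rfloor$ predictors $\tilde u^k$ lie in $[3/4,5/4]^2$. Every weighted average of them, normalized to $\tau=1$, has $x\le5/3$ and so $p<-2\varepsilon$. None of these averages is an $\varepsilon$-solution.

On the other hand, Assumption C holds with $x^\circ=5$ and $p^\circ=\delta=\varepsilon$, so $\Gamma\le8/\varepsilon$. Algorithm 2.1 needs at most $\lceil50\ln(8/\varepsilon^2)\rceil$ iterations. For $\varepsilon=10^{-9}$ this is 2177 iterations, against more than $1.5\times10^7/C$.

**Example 2.** Consider the spatial price equilibrium problem tested in [1]. There are $I$ supplies $s_i$ and $J$ demands $d_j$ with equal totals. The shipments $x_{ij}\ge0$ have marginal costs $c_{ij}+H_{ij}x_{ij}$. We delete one redundant balance equation.

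Suppose that $s_i,d_j,c_{ij}\in[1/M,M]$ and $H_{ij}\in[0,M]$, where $M\ge2$. Assumption C holds with

$$x^\circ_{ij}=\frac{s_id_j}{\sum_l s_l},\qquad y^\circ=0,\qquad p^\circ_{ij}=c_{ij}+H_{ij}x^\circ_{ij},\qquad \delta=\frac1{IM^3}.$$

Then $\Gamma$ is bounded by a polynomial in $I$, $J$ and $M$. Algorithm 2.1 needs $O(IJ\ln(IJM/\varepsilon))$ iterations, however small the slopes $H_{ij}$ are and however degenerate the equilibrium is.

## 4 Conclusions

We have shown that a self-adaptive penalty matrix gives the homogeneous alternating direction method a polynomial iteration bound for monotone linear variational inequalities with symmetric cone constraints. Under strict feasibility the linear rate depends only on the rank of the cone. A small shift of the data extends the iteration bound to problems that merely have a KKT point. Rules with a fixed summable budget of changes cannot achieve this for the same iteration.

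The results concern a weighted average of the predictors and exact real arithmetic. We have not proved a corresponding bound for the last iterate, or for iteration (5) without the homogenizing variable. It also remains open whether some penalty rule reduces the factor $r$ to $\sqrt r$.
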